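\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\FB}{\mathcal{F}_B}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Consistency for Large-Margin Classification with Multiple Decision Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:}
Between predicting a binary label and estimating its conditional probability lies the task of locating that probability among finitely many boundaries. Kimes, Hayes, Marron and Liu characterized the pairs of convex surrogate losses that are consistent for this task, by appeal to a theorem on rejection-option classification. We give a self-contained proof of a few lines. One supporting-line inequality yields the existence, the signs and the ratio of the required derivatives together, and it also yields the converse. Nothing beyond convexity is assumed. We then give short proofs of the accompanying excess risk bounds and convergence rate, correcting a constant in the former and restoring a missing term in the latter.

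\section{Introduction}
\label{intro}

A margin-based classifier is trained by minimizing a convex surrogate for the loss of actual interest. The first question about such a surrogate is whether it is consistent, that is, whether its population minimizer gives the Bayes rule. Kimes, Hayes, Marron and Liu \cite{KHML} ask this for the task of placing the conditional class probability among $K$ prescribed boundaries, which includes hard, weighted and rejection-option classification. Their main theorem \cite[Theorem~2]{KHML} states that a pair of convex losses is consistent exactly when, at a threshold for each boundary, the two losses are differentiable and have negative derivatives in a prescribed ratio. Their proof reduces to one boundary and then cites Theorem~1 of Yuan and Wegkamp \cite{YW}, which concerns a single loss and two symmetric thresholds.

Direct proofs are known in special cases. For a single loss and the boundary $1/2$, the result is due to Bartlett, Jordan and McAuliffe \cite{BJM}. They exclude a kink by a separate argument, which combines two distinct subgradients and reaches a contradiction at a probability close to $1/2$. Bach \cite[Section~4.1]{Bach} treats the same case by comparing one-sided derivatives as the probability tends to $1/2$. For two losses and an arbitrary boundary, the closest argument is that of Scott \cite[Theorem~4]{Scott}; see also \cite{RW}. Scott observes that the derivative of the conditional risk at the threshold is affine in the class probability. However, he assumes differentiability at the threshold, as does the recent account in \cite{Song}, whereas in \cite{KHML} it is part of the conclusion.

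In this paper we show that differentiability needs no separate treatment. We apply Scott's observation to two supporting slopes that are chosen independently, as in \cite{BJM}. Consistency forces the same ratio for every choice, so each slope is unique. The ingredients are classical. Combined in this way, they prove the full theorem in about the space previously needed for the differentiable case, with no auxiliary lemma and no appeal to an earlier consistency result.

Section~\ref{framework} fixes the setting, and Section~\ref{losses} states the consistency theorem. Section~\ref{statprops} treats the risk bounds and the convergence rate of \cite{KHML}, and Section~\ref{discussion} closes with a brief discussion. Complete proofs are in the Supplementary Materials, beginning with that of the main theorem in Section~\ref{proof:main}.

\section{Methodology}
\label{framework}

We recall the learning problem of \cite{KHML} and then define consistency for it.

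\subsection{Multiple Decision Rules}

Let $(\bX,Y)$ take values in $\mathcal{X}\times\{-1,+1\}$, and write $p(\bX)=\bbP(Y=+1\mid\bX)$. Fix boundaries $\bpi=\{\pi_1,\ldots,\pi_K\}$ with $0=\pi_0<\pi_1<\cdots<\pi_K<\pi_{K+1}=1$. As in \cite{KHML}, we assume that $p(\bX)\notin\bpi$ almost surely. A rule $g$ reports one of the $K+1$ intervals into which $\bpi$ cuts $[0,1]$, and its theoretical loss is
\[
\frac{2}{K}\sum_{k=1}^K\Big[(1-\pi_k)\,\mathbf{I}\{Y=+1,\ g(\bX)\le\pi_k\}+\pi_k\,\mathbf{I}\{Y=-1,\ g(\bX)>\pi_k\}\Big].
\]
Given $p(\bX)=p$, the $k$th summand has mean $p(1-\pi_k)$ or $(1-p)\pi_k$, according to the side of $\pi_k$ reported. These means differ by $p-\pi_k$. Hence the Bayes rule reports the interval containing $p(\bX)$, and the excess risk of $g$ is
\begin{align}
\Delta R(g)=\frac{2}{K}\sum_{k=1}^K\bbE\,W_k, \label{eq:excess}
\end{align}
where $W_k=|p(\bX)-\pi_k|$ if $g(\bX)$ and $p(\bX)$ lie on different sides of $\pi_k$, and $W_k=0$ otherwise.

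A margin function $f:\mathcal{X}\to\bbR$ and increasing thresholds $\bdelta=(\delta_1,\ldots,\delta_K)$ define the rule $g_f$ for which $g_f>\pi_k$ exactly when $f>\delta_k$.

\subsection{Classification Consistency}

A surrogate $\phi^Y$ is a pair of convex functions $\phi^+,\phi^-:\bbR\to\bbR$, and it charges $\phi^Y(Yf(\bX))$. Its conditional risk at the value $f(\bX)=z$ is
\[
Q_p(z)=p\,\phi^+(z)+(1-p)\,\phi^-(-z).
\]
We extend the convex function $Q_p$ to $z=\pm\infty$ by its limits. It is then continuous on the compact interval $[-\infty,\infty]$, with possibly infinite values, so it has a minimizer. This covers cases such as the logistic loss at $p=1$.

We call $\phi^Y$ \emph{consistent at} $\bdelta\in\bbR^K$ if, for every $p\in[0,1]\setminus\bpi$, every minimizer $z^*$ of $Q_p$ satisfies
\begin{align}
\sign(z^*-\delta_k)=\sign(p-\pi_k),\qquad k=1,\ldots,K. \label{eq:def}
\end{align}
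We call it \emph{consistent} if it is consistent at some $\bdelta$. Taking $p\in(\pi_k,\pi_{k+1})$ shows that such a $\bdelta$ is increasing. Thus (\ref{eq:def}) says that thresholding an optimal margin function gives the Bayes rule, for every distribution and however ties at the thresholds are broken.

\section{Convex Surrogate Loss Functions}
\label{losses}

We first state the main theorem, and then describe what changes under a fixed rule for breaking ties.

\subsection{Consistency}

The following result is Theorem~2 of \cite{KHML}, stated so as to identify the admissible thresholds as well.

\begin{theorem}\label{thm:main}
A pair of convex losses $\phi^Y$ is consistent at $\bdelta$ if and only if, for each $k=1,\ldots,K$, the derivatives $\phi^{+\prime}(\delta_k)$ and $\phi^{-\prime}(-\delta_k)$ exist, are negative, and satisfy
\[
\frac{\phi^{-\prime}(-\delta_k)}{\phi^{-\prime}(-\delta_k)+\phi^{+\prime}(\delta_k)}=\pi_k.
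\]
In particular, $\phi^Y$ is consistent if and only if these conditions hold for some $\bdelta\in\bbR^K$.
\end{theorem}

The proof has a simple picture. The pairs $(a,b)$ of supporting slopes, of $\phi^+$ at $\delta_k$ and of $\phi^-$ at $-\delta_k$, form a rectangle with sides parallel to the axes. Consistency places the corners of this rectangle on the slanted ray $\{-c\,(1-\pi_k,\pi_k):c>0\}$. The rectangle is therefore a single point of the ray, and this is exactly the condition in the theorem.

\subsection{Ties at the Thresholds}

The prediction rule in \cite{KHML} sends a tie $z=\delta_k$ to the lower interval. If optimal margin functions may rely on this convention, then (\ref{eq:def}) is replaced by the requirement that $z^*>\delta_k$ exactly when $p>\pi_k$. We call this \emph{weak consistency} at $\bdelta$. The same inequality characterizes it.

\begin{proposition}\label{prop:ties}
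A pair of convex losses is weakly consistent at $\bdelta$ if and only if the sign and ratio conditions of Theorem~\ref{thm:main} hold, for each $k$, for the right derivative of $\phi^+$ at $\delta_k$ and the left derivative of $\phi^-$ at $-\delta_k$.
\end{proposition}

The two notions differ, as a one-sided version of the cusp in \cite[Example~1]{KTKF} shows. Let $\bpi=\{1/2\}$ and $\phi^\pm(z)=(1-z)^2+\max\{\mp z,0\}$. Then
\[
Q_p(z)=z^2-2(2p-1)z+1+\max\{-z,0\}.
\]
Its minimizer is negative for $p<1/4$, zero for $1/4\le p\le1/2$, and $2p-1$ for $p>1/2$. The pair is thus weakly consistent at $0$. No threshold satisfies (\ref{eq:def}), so none satisfies the conditions of Theorem~\ref{thm:main}. The theorem of \cite{KHML} must therefore be read in the sense of (\ref{eq:def}).

\section{Statistical Properties}
\label{statprops}

We now turn to Theorems~4--6 of \cite{KHML}, which also have short proofs. Write
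\[
\Delta Q_p(z)=Q_p(z)-\inf Q_p,\qquad \Delta Q(f)=\bbE\,\Delta Q_{p(\bX)}(f(\bX))
\]
for the conditional and the total excess surrogate risk.

\subsection{Excess Risk Bounds}

The supporting-line inequality bounds a moment of each $W_k$ in (\ref{eq:excess}), and both risk bounds follow from that moment bound. For the second we use the truncation argument that Audibert and Tsybakov \cite{AT} apply to plug-in rules.

\begin{theorem}\label{thm:bounds}
Let $\phi^Y$ be consistent at $\bdelta$. Suppose that, for some $C>0$ and $s\ge1$, we have $|p(\bX)-\pi_k|^s\le C^s\Delta Q_{p(\bX)}(\delta_k)$ almost surely for all $k$. Then every measurable $f$ satisfies
\begin{align}
\Delta R(g_f)\le 2C\,\Delta Q(f)^{1/s}. \label{eq:bound1}
\end{align}
Let $t_0=\min_{0\le k\le K}(\pi_{k+1}-\pi_k)$. Suppose also that, for some $A\ge1$ and $\alpha\ge0$, the margin condition $\bbP\{|p(\bX)-\pi_k|\le t\}\le At^\alpha$ holds for all $k$ and $0<t<t_0$. Then, with $A_0=\max\{A,t_0^{-\alpha}\}$,
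\begin{align}
\Delta R(g_f)\le 2(A_0+C^s)\,\Delta Q(f)^{(1+\alpha)/(s+\alpha)}. \label{eq:bound2}
\end{align}
\end{theorem}

The exponent in (\ref{eq:bound2}) equals $1/(s+\beta-\beta s)$ for $\beta=\alpha/(1+\alpha)$. Thus (\ref{eq:bound2}) is Theorem~5 of \cite{KHML} with an explicit constant.

Their Theorem~4 is (\ref{eq:bound1}) with $2^{1/s}$ in place of $2$, but the factor $2$ cannot be lowered in this way. Take $\bpi=\{1/2\}$, $\delta_1=0$ and $\phi^\pm(z)=(1-z)^2$. Then $\Delta Q_p(0)=(2p-1)^2$, so the hypothesis holds with $s=2$ and $C=1/2$. For $p(\bX)\equiv1$ and $f\equiv0$ we have $\Delta R(g_f)=\Delta Q(f)=1$, and (\ref{eq:bound1}) is an equality.

\subsection{Rates of Convergence}

Let $\FB$ be a class of measurable functions with $|f|\le B$, covered by $N_n$ closed sup-norm balls of radius $1/n$ with measurable centers. Let $\hat f_n$ be a measurable minimizer over $\FB$ of the empirical surrogate risk of $n$ independent copies of $(\bX,Y)$. For $\gamma\in(0,1)$, put $G=\log(N_n/\gamma)/n$.

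Theorem~6 of \cite{KHML} concerns their piecewise linear surrogates, with Lipschitz constant $L$. Under the margin condition, it asserts that, for some constant $B'$ and with probability at least $1-\gamma$,
\begin{align}
\Delta Q(\hat f_n)\le\frac{3L}{n}+\frac{4LB}{3}G+\bigg\{\Big(\frac{4LB}{3}G\Big)^2+8B'G\bigg\}^{1/2}. \label{eq:theirs}
\end{align}
The approximation error $\inf_{f\in\FB}\Delta Q(f)$ has to be added to the right side. To see this, let $\mathcal{X}$ be a single point, let $Y\equiv+1$, and take the hinge loss with $\FB=[-1/2,1/2]$. Then $\Delta Q(\hat f_n)=1/2$ for all $n$, while the right side of (\ref{eq:theirs}) tends to zero.

With that term restored, the bound follows from the standard covering argument with Hoeffding's inequality. The margin condition and the three lemmas on Bernstein classes in \cite{KHML} are not needed.

\begin{theorem}\label{thm:rate}
If $\phi^+$ and $\phi^-$ are non-negative and $L$-Lipschitz, then with probability at least $1-\gamma$,
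\[
\Delta Q(\hat f_n)-\inf_{f\in\FB}\Delta Q(f)\le\frac{2L}{n}+LB\sqrt{8G}.
\]
\end{theorem}

The right side here is at most that of (\ref{eq:theirs}) with $B'=L^2B^2$. Theorem~\ref{thm:bounds} converts it into a rate for $\Delta R(g_{\hat f_n})$.

\section{Discussion}
\label{discussion}

The consistency theorem rests on one fact: a supporting slope of the conditional risk, built from supporting slopes of the two losses, is affine in the class probability. Consistency prescribes where this affine function changes sign, and so determines it up to scale. Since the two slopes can be varied separately, neither loss can have a kink at a threshold. The same supporting line shows that a prediction on the wrong side of a threshold costs at least as much as the threshold itself, which is what the excess risk bounds require.

\clearpage
\section*{SUPPLEMENTARY MATERIALS}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
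\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Fix $k$, and let $p$ range over $[0,1]\setminus\bpi$. Let $a$ be either one-sided derivative of $\phi^+$ at $\delta_k$, and let $b$ be either one-sided derivative of $\phi^-$ at $-\delta_k$. A convex function lies above its one-sided tangent lines, so for all real $z$,
\begin{align}
Q_p(z)-Q_p(\delta_k)\ge m(p)\,(z-\delta_k),\qquad\text{where } m(p)=pa-(1-p)b. \label{eq:support}
\end{align}

\emph{Necessity.} By (\ref{eq:def}), $\delta_k$ is not a minimizer, so a real $z$ at or near a minimizer has $Q_p(z)<Q_p(\delta_k)$ and $\sign(z-\delta_k)=\sign(p-\pi_k)$. By (\ref{eq:support}), $m(p)$ then has the sign of $\pi_k-p$. Since $m$ is affine,
\[
a=m(1)<0,\qquad b=-m(0)<0,\qquad \pi_ka-(1-\pi_k)b=m(\pi_k)=0.
\]
The last equation says that $b/(a+b)=\pi_k$. It holds for every choice of $a$ and $b$, and it determines each from the other. Hence the left and right derivatives of each loss agree.

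\emph{Sufficiency.} The conditions give $Q_p'(\delta_k)=m(p)=(a+b)(p-\pi_k)\ne0$, so $\delta_k$ is not a minimizer. Since $a+b<0$, (\ref{eq:support}) gives
\begin{align}
Q_p(z)\ge Q_p(\delta_k)\qquad\text{whenever }(z-\delta_k)(p-\pi_k)\le0, \label{eq:wrong}
\end{align}
including infinite $z$ by continuity. No such $z$ is a minimizer, which is (\ref{eq:def}). \qed

\section{Proof of Proposition~\ref{prop:ties}}

In (\ref{eq:support}), choose $a$ and $b$ as in the statement, so that $m(p)$ is the right derivative of $Q_p$ at $\delta_k$. If $m(p)<0$, then $Q_p$ takes a value below $Q_p(\delta_k)$, and by (\ref{eq:support}) every minimizer exceeds $\delta_k$. Also by (\ref{eq:support}), $\delta_k$ is a minimizer if $m(p)=0$, and no minimizer exceeds $\delta_k$ if $m(p)>0$.

The sign and ratio conditions say that $m(p)=c(\pi_k-p)$ for some $c>0$, so they imply weak consistency. Conversely, for $p\notin\bpi$, weak consistency gives $m(p)<0$ when $p>\pi_k$ and $m(p)\ge0$ when $p<\pi_k$. An affine function with these signs has the required form. \qed

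\section{Proof of Theorem~\ref{thm:bounds}}

Take $g=g_f$ in (\ref{eq:excess}). If $W_k>0$, then $(f(\bX)-\delta_k)(p(\bX)-\pi_k)\le0$. By (\ref{eq:wrong}) and the hypothesis, $W_k^s\le C^s\Delta Q_{p(\bX)}(f(\bX))$ almost surely, and therefore
\[
\bbE\,W_k^s\le C^s\Delta Q(f).
\]
Jensen's inequality and (\ref{eq:excess}) now give (\ref{eq:bound1}).

For (\ref{eq:bound2}), we may thus assume that $0<\Delta Q(f)<\infty$. With $A_0$ in place of $A$, the margin condition holds for all $t>0$. Hence
\[
\bbE\,W_k\le t\,\bbP\{0<W_k\le t\}+t^{1-s}\,\bbE\,W_k^s\le A_0t^{1+\alpha}+C^st^{1-s}\Delta Q(f).
\]
Take $t=\Delta Q(f)^{1/(s+\alpha)}$ and apply (\ref{eq:excess}). \qed

\section{Proof of Theorem~\ref{thm:rate}}

We may assume that $LB>0$, since otherwise all members of $\FB$ have the same risk. Truncate the $N_n$ centers to $[-B,B]$, which preserves the cover. Fix $f_0\in\FB$, put $h_f=\phi^Y(Yf(\bX))-\phi^Y(Yf_0(\bX))$, and write $\bbE_n$ for the sample mean. Then $|h_f|\le2LB$ whenever $|f|\le B$.

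Hoeffding's inequality \cite{Hoeffding} states that $\bbP\{\bbE h-\bbE_nh>t\}\le\exp(-2nt^2/w^2)$ for $t>0$, if $h$ takes values in an interval of length $w$. For $w=4LB$ and $t=LB\sqrt{8G}$, this bound equals $\gamma/N_n$. So, with probability at least $1-\gamma$, every center $f$ satisfies $\bbE h_f\le\bbE_nh_f+t$.

Replacing $\hat f_n$ by a nearest center changes $h_{\hat f_n}$ by at most $L/n$ pointwise. Also, $\bbE_nh_{\hat f_n}\le0$ by the choice of $\hat f_n$. On the event above, therefore,
\[
\Delta Q(\hat f_n)-\Delta Q(f_0)=\bbE h_{\hat f_n}\le\bbE_nh_{\hat f_n}+\frac{2L}{n}+t\le\frac{2L}{n}+t,
\]
where $\bbE$ is taken with the training sample held fixed. Finally, let $\Delta Q(f_0)$ decrease to $\inf_{f\in\FB}\Delta Q(f)$ along a sequence. The events $\{\Delta Q(\hat f_n)\le\Delta Q(f_0)+2L/n+t\}$ then decrease, so their intersection also has probability at least $1-\gamma$. \qed

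\end{document}
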